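# The number of points needed to correct the bias of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares solution of an i.i.d. sample is generally a biased estimator of the best linear predictor. Dereziński, Warmuth and Hsu proved that adding $d$ suitably drawn points to a sample in $\mathbb R^d$ removes the bias, whatever the responses are. We determine how far the number $d$ can be reduced.

For every bounded input distribution, we find the smallest expected number of added points as the sample size $k$ grows, among rules that do not rely on rare additions of order $k$ points. Apart from degenerate cases, which we also settle, it equals $d$ minus the smallest leverage score. If the support contains a neighborhood of the origin, then no rule at all improves on $d$ in the limit.

The limit can take exponentially many samples to set in. For Gaussian inputs we find the optimum up to a factor $1+o(1)$ whenever $k/d\to\infty$. It is $2\sqrt{d\log(k/d)}$ as long as $k$ is subexponential in $d$, whereas rules that do not look at the sample need $(1-o(1))d$ points.

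## 1 Introduction

Let $(x,y)\in\mathbb R^d\times\mathbb R$ have finite second moments. Write $D$ for the law of $x$, and suppose that $\Sigma=\mathbb E[xx^\top]$ is invertible. Nothing else is assumed about how $y$ depends on $x$. We wish to estimate
$$w^*=\operatorname*{argmin}_w L(w),\qquad L(w)=\mathbb E[(x^\top w-y)^2].$$
The least squares estimator computed from $k$ i.i.d. examples is usually biased, so averaging independent copies of it does not recover $w^*$.

Dereziński, Warmuth and Hsu (2019, 2022) found a remedy. Draw $d$ more points from $D^d$, reweighted by the squared volume that they span, and query their responses. Least squares on all $k+d$ examples is then exactly unbiased. We call any rule for adding points that achieves this for every response model a *correction*. A correction may use $D$ and the inputs in the sample, but not the responses. Its *cost* is the expected number of added points, and $m_k(D)$ denotes the infimum of the cost. Thus $m_k(D)\le d$, and we ask for its true value.

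The answer depends on the leverage scores $\ell(x)=x^\top\Sigma^{-1}x$, whose mean is $d$. A heuristic calculation for $d=1$ shows why. In the estimator $\sum_i x_iy_i/\sum_i x_i^2$, an example located at $x$ has weight roughly proportional to $1/(k+\ell(x))$. Suppose that on average we add $\rho(x)D(dx)$ points near $x$. The total weight of that location is then proportional to
$$\frac{k+\rho(x)}{k+\ell(x)}.$$
To first order, this is constant only if $\rho=\ell-\lambda$ for some number $\lambda$. The volume correction has $\lambda=0$, but $\rho\ge0$ permits any $\lambda\le\min\ell$. For $x$ uniform on $\{1,2\}$, the leverage scores are $2/5$ and $8/5$, which suggests a cost of $3/5$.

This calculation leaves out two things. The bias must vanish exactly, not just to first order. Also, the added points may be correlated with the sample, which turns out to matter greatly in high dimension.

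### 1.1 Our contributions

**Contribution 1: *A sharp lower bound for bounded distributions.*** Call corrections *moderate* if additions of order $k$ points or more account for a vanishing part of their cost. For every bounded $D$ we find the optimal limiting cost $m^*(D)$ of moderate corrections (Theorem 3.1). Unless $D$ has an atom at the origin or is carried by two complementary subspaces,
$$m^*(D)=d-\operatorname{ess\,inf}\ell .$$
In two common cases the bound holds for all corrections (Theorem 3.4). If the support contains a neighborhood of the origin, then $m_k(D)\to d$. If the model has an intercept and the mean of $D$ lies in its support, then $m_k(D)\to d-1$. A three-point example shows that in general the restriction to moderate corrections is necessary (Proposition 3.5).

**Contribution 2: *Exact unbiasedness from fewer than $d$ points.*** If $\ell\le K$ and $k$ exceeds a polynomial in $K$, we construct a correction of cost at most
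$$d-\mathbb E\Big[\min_{0\le i\le k}\ell(x_i)\Big]+O\big(K^6\sqrt{\log k/k}\big),$$
where the $x_i$ are i.i.d. from $D$ (Theorem 4.1). Its expected loss is at most $(1+10K/k)L(w^*)$.

**Contribution 3: *The optimal cost for Gaussian inputs.*** For centered Gaussian $D$, let $\theta\in(0,1)$ solve $-\theta-\log(1-\theta)=\frac2d\log\frac kd$. We prove that
$$m_k(D)=(1+o(1))\,\theta d\qquad\text{as }k/d\to\infty,\text{ uniformly in }d$$
(Theorem 5.2). This is asymptotic to $2\sqrt{d\log(k/d)}$ when $\log(k/d)=o(d)$, and to $d$ when $\log(k/d)\gg d$. Corrections drawn independently of the sample cost at least $d(1-\frac{d+1}k)$ (Theorem 5.1), so the volume correction is asymptotically optimal among them.

Our constructions use exact knowledge of $D$ and are defined through fixed points. We make no claims about their running time.

### 1.2 Applications of our results

**Leverage score sampling.** The main estimator of Dereziński et al. (2022, Theorem 3.1) combines a reweighted leverage score sample with $d$ volume-rescaled points. As they show, this is ordinary least squares for a rescaled problem in which $\ell\equiv d$. Theorem 4.1 applies to that problem with $K=d$. For $k\ge Cd^{10}\log k$, the $d$ points can therefore be replaced by $O(d^6\sqrt{\log k/k})$ points on average. The estimator stays exactly unbiased, with loss factor $1+O(d/k)$.

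**Standard designs.** For quadratic regression with a uniform input $t\in[-1,1]$, we have $d=3$ and $\ell=\frac94-\frac92t^2+\frac{45}4t^4$, so $m^*=6/5$. For the uniform distribution on $[-1,1]^d$, we have $m_k\to d$. Yet Theorem 4.1 and Hoeffding's inequality give $m_k=O(\sqrt{d\log k})$ for all $k\ge Cd^{12}$.

### 1.3 Related work

The closest work is that of Dereziński et al. (2019, 2022), who introduced the correction of size $d$. It builds on the unbiasedness of discrete volume sampling (Ben-Tal and Teboulle, 1990; Dereziński and Warmuth, 2018). In one dimension it corresponds to the survey designs of Lahiri (1951) and Midzuno (1952). We know of no published lower bound on the size of a correction.

Expansions of the bias in powers of $1/k$ are classical (e.g., Rilstone et al., 1996). Niu et al. (2025, 2026) describe the leading bias of row sampling through leverage scores and reduce it by reweighting. The second paper also shows that rescaling the estimator cannot remove it. Their estimators retain a higher-order bias. Kahalé (2024) obtains exact unbiasedness with a different estimator, based on stochastic gradient descent.

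Section 4 borrows two ideas. The first, from the intermediate sampling of Dereziński et al. (2022), is to build a large sample whose volume subsample has exactly the volume-rescaled law. The second is to make an accurate approximation exact by a rare expensive step, which is familiar from perfect sampling (e.g., Göbel et al., 2024).

### Outline

Section 2 gives a necessary condition and a sufficient condition for unbiasedness. Section 3 derives lower bounds from the first, and Section 4 builds a matching correction from the second. Section 5 treats Gaussian inputs, and Section 6 lists open problems.

## 2 Bias corrections

**Notation.** A finite list $Y$ of points, possibly with repeats, is identified with the matrix that has them as rows, and $A(Y)=Y^\top Y$. We write $\mathbb E[F;\mathcal E]=\mathbb E[F\mathbf 1_{\mathcal E}]$, $a_+=\max(a,0)$, and $u=x/\|x\|$, with $u=0$ if $x=0$. Expectations of functions of $x$ alone are over $x\sim D$. The letters $C,c$ denote positive absolute constants.

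**Definition 2.1.** A *correction* for $(D,k)$ is a randomized rule that maps $X_0\sim D^k$ to a finite list $Z$ with two properties.

1. Almost surely, $Z$ avoids any given $D$-null set.
2. Let $X$ be the concatenation of $X_0$ and $Z$, and draw the responses $\mathbf y$ of its points independently from their conditional laws. Then $\mathbb E[X^\dagger\mathbf y]=w^*$ for every response model with $\mathbb E[y^2]<\infty$.

The cost is $\mathbb E M$, where $M=|Z|$. A sequence of corrections indexed by $k$ is *moderate* if $\mathbb E[M\min(1,M/k)]\to0$.

For example, corrections of bounded cost that never add more than $o(k)$ points are moderate. We write $A_0=A(X_0)$ and $A=A(X)$. For $Y$ of rank $d$, define
$$\Phi_g(Y)=\sum_{x\in Y}g(x)\,x^\top A(Y)^{-1}x .$$
The weights $x^\top A(Y)^{-1}x$ are nonnegative and sum to $d$.

**Lemma 2.2.** *Under any correction, $X$ has rank $d$ almost surely, and $\mathbb E\,\Phi_g(X)=\mathbb E[g\ell]$ whenever $\mathbb E[|g|\ell]<\infty$.*

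**Proof.** Linear responses give $\mathbb E[X^\dagger X]=I$. The trace of $X^\dagger X$ is the rank of $X$, so this rank is $d$ almost surely. For bounded $g$, apply unbiasedness to $y=g(x)\,e_j^\top x$, take the $j$th coordinate, and sum over $j$. Monotone convergence gives the general case. ∎

On samples of full rank, least squares commutes with invertible linear changes of coordinates. So from now on $\Sigma=I$, $\ell(x)=\|x\|^2$, and $L(w)-L(w^*)=\|w-w^*\|^2$.

Volume-rescaled sampling is the probability measure $\mathrm{VS}(dS)=\det(S)^2D^d(dS)/d!$. Dereziński et al. (2022, Section 2) show that adding an independent $S\sim\mathrm{VS}$ is a correction for every $k\ge0$. Moreover, for $S\sim\mathrm{VS}$,
$$\mathbb E[S^{-1}\mathbf y]=w^*,\qquad \mathbb E\operatorname{tr}A(S)^{-1}\le d,\qquad \mathbb E\|S^{-1}\mathbf y-w^*\|^2\le dL(w^*).\tag{2.1}$$
The first two facts are proved there. For the third, let $S_j$ be $S$ with column $j$ replaced by the residuals $y-x^\top w^*$. By Cramer's rule, coordinate $j$ of the error has second moment at most $\mathbb E_{D^d}[\det(S_j)^2]/d!$. By their expected determinant formula, this is the determinant of the second moment matrix of a row of $S_j$, which is $L(w^*)$.

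If $X$ has rank $d$, discrete volume sampling picks a set $T$ of $d$ rows with probability $P(T\mid X)=\det(X_T)^2/\det A$. Ben-Tal and Teboulle (1990) showed that
$$X^\dagger\mathbf y=\sum_T P(T\mid X)\,X_T^{-1}\mathbf y_T ,\tag{2.2}$$
where the sum is over nonsingular $X_T$. Let $\mathcal A$ be an event, determined before the responses are drawn, on which $X$ has rank $d$. We say that $X$ has *basis density* $\beta$ on $\mathcal A$ if $\beta$ is symmetric in the $d$ points and
$$\mathbb E\Big[\sum_TP(T\mid X)F(X_T);\mathcal A\Big]=\int F\beta\,d\mathrm{VS}\qquad\text{for all symmetric }F\ge0 .$$

**Lemma 2.3.** *If the basis density on $\mathcal A$ is at most $b$, then $\mathbb E[\|X^\dagger\mathbf y-w^*\|^2;\mathcal A]\le b\,dL(w^*)$. If the basis density on the whole probability space is $1$, then $\mathbb E[X^\dagger\mathbf y]=w^*$.*

**Proof.** The first claim follows from (2.2), Jensen's inequality and (2.1). It gives integrability, and the second claim follows by taking expectations in (2.2). ∎

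## 3 Lower bounds

In this section $D$ is fixed and has bounded support. Implicit constants may depend on $D$ and on the test function $g$, but not on $k$ or on the correction.

A *splitting* of $D$ is a decomposition $\mathbb R^d=\bigoplus_jV_j$ into nonzero subspaces with $D(\bigcup_jV_j)=1$. Fix one with as many subspaces as possible. Typically it consists of $\mathbb R^d$ alone. The projection $\Pi_j$ onto $V_j$ along the other subspaces satisfies
$$\Pi_j=\Pi_j\,\mathbb E[xx^\top]=\mathbb E[xx^\top;x\in V_j].$$
It is therefore symmetric, so the $V_j$ are orthogonal. Let $p_j=D(V_j\setminus\{0\})$, let $\lambda_j$ be the essential infimum of $\ell$ on $V_j\setminus\{0\}$, and define
$$m^*(D)=d-\sum_jp_j\lambda_j .$$

**Theorem 3.1.** *Every moderate sequence of corrections has $\liminf_k\mathbb EM\ge m^*(D)$. Some moderate sequence has $\mathbb EM\to m^*(D)$.*

We prove the first statement here and the second in Section 4.3.

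### 3.1 Moderate corrections

For a bounded function $g$, put
$$N_g=\mathbb E[g(x)xx^\top],\qquad \Gamma g(x)=g(x)\ell(x)-x^\top N_gx,\qquad B_0=\sum_{x\in X_0}g(x)xx^\top .$$
Let $\delta=k^{-2/5}$. Let $\mathcal E$ be the event that $\Delta_A=A_0/k-I$ and $\Delta_B=B_0/k-N_g$ both have norm at most $\delta$. Hoeffding's inequality, applied to each entry, gives $\Pr(\mathcal E^c)\le e^{-\Omega(k^{1/5})}$.

**Lemma 3.2.** *We have*
$$\mathbb E[\Phi_g(X_0);\mathcal E]=\mathbb E[g\ell]-\tfrac1k\mathbb E[\ell\,\Gamma g]+o(1/k).\tag{3.1}$$
*Consequently, uniformly over all corrections,*
$$k\,\mathbb E[\Phi_g(X)-\Phi_g(X_0);\mathcal E]=\mathbb E[\ell\,\Gamma g]+o(1).\tag{3.2}$$

**Proof.** On $\mathcal E$,
$$\begin{aligned}\Phi_g(X_0)&=\operatorname{tr}\big((I+\Delta_A)^{-1}(N_g+\Delta_B)\big)\\&=\operatorname{tr}N_g+\operatorname{tr}(\Delta_B-\Delta_AN_g)+\operatorname{tr}(\Delta_A^2N_g-\Delta_A\Delta_B)+O(\delta^3).\end{aligned}$$
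Here $\delta^3=o(1/k)$. The three explicit terms are bounded everywhere, so we may average them without the restriction to $\mathcal E$. The first equals $\mathbb E[g\ell]$, and the second has mean zero. The third has mean $\frac1k\mathbb E[\ell\,x^\top N_gx-g\ell^2]$. This proves (3.1). Lemma 2.2 and the bound $|\Phi_g(X)|\le d\|g\|_\infty$ then give (3.2). ∎

We next find which functions can be written as $\Gamma g$.

**Lemma 3.3.** *Suppose that $|\psi|$ is bounded by a multiple of $\ell$ and that $\mathbb E[\psi;x\in V_j]=0$ for each $j$. Then $\psi=\Gamma g$ for some bounded $g$.*

**Proof.** On symmetric matrices, consider the map $\mathcal T(N)=N-\mathbb E[(u^\top Nu)\,xx^\top]$. It is self-adjoint for the trace inner product. Since $\operatorname{tr}N^2=\mathbb E\|Nx\|^2$,
$$\operatorname{tr}(N\,\mathcal T(N))=\mathbb E\big[\ell\,(\|Nu\|^2-(u^\top Nu)^2)\big].$$
So if $\mathcal T(N)=0$, then $x$ almost surely lies in an eigenspace of $N$. The nonzero intersections of the $V_j$ with these eigenspaces then form a splitting. By maximality, $N$ is a linear combination of the $\Pi_j$.

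The matrix $\mathbb E[\psi\,uu^\top]$ is orthogonal to every $\Pi_j$ by assumption. Hence it equals $\mathcal T(N)$ for some $N$. Put $g=\psi/\ell+u^\top Nu$ for $x\ne0$, and $g(0)=0$. Then $N_g=N$ and $\Gamma g=\psi$. ∎

**Proof of the lower bound in Theorem 3.1.** Passing to a subsequence, we may assume that the cost is bounded. Since $A^{-1}-A_0^{-1}=-A^{-1}A(Z)A_0^{-1}$, on $\mathcal E$ we have
$$k\big(\Phi_g(X)-\Phi_g(X_0)\big)=\sum_{z\in Z}\big(g(z)z-B_0A_0^{-1}z\big)^\top(kA^{-1})\,z .$$
Here $B_0A_0^{-1}=N_g+O(\delta)$. For large $k$ we also have $0\preceq kA^{-1}\preceq2I$, and therefore $kA^{-1}=I+O(\delta+\min(1,M/k))$. So each summand equals $\Gamma g(z)+O(\delta+\min(1,M/k))$.

Because the corrections are moderate, the total error has mean $o(1)$. For the same reason,
$$\mathbb E[M;\mathcal E^c]\le k\Pr(\mathcal E^c)+\mathbb E[M;M>k]\to0 .$$
By (3.2), every $\psi$ as in Lemma 3.3 thus satisfies
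$$\mathbb E\sum_{z\in Z}\psi(z)\to\mathbb E[\ell\psi].\tag{3.3}$$
This is the precise form of the relation $\rho=\ell-\lambda$ from the introduction.

Fix $\eta>0$. Choose $\eta'\in(0,\eta)$ such that each set $U_j=\{x\in V_j:\eta'\le\ell\le\lambda_j+\eta\}$ has positive probability. Take
$$\psi=\mathbf 1_{\{\ell\ge\eta'\}}-\sum_j\frac{D(V_j\cap\{\ell\ge\eta'\})}{D(U_j)}\,\mathbf 1_{U_j}.$$
Then Lemma 3.3 applies, $\psi\le1$, and $\mathbb E[\ell\psi]\ge m^*(D)-2\eta$. By (3.3), $\liminf\mathbb EM\ge m^*(D)-2\eta$. ∎

### 3.2 Arbitrary corrections

**Theorem 3.4.** *Let $D$ have bounded support.*

*(a) If the support contains a neighborhood of the origin, then $m_k(D)\to d$.*

*(b) If $v^\top x=1$ almost surely for some $v$, and $\mathbb E[x]$ lies in the support, then $m_k(D)\to d-1$.*

**Proof.** Let $g$ be bounded with $N_g\preceq0$. Suppose that $g(z)_+\ell(z)-z^\top N_gz\le\gamma$ on the support, where $\gamma>0$. On $\mathcal E$, write
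$$\Phi_g(X)-\Phi_g(X_0)=\sum_{z\in Z}g(z)\,z^\top A^{-1}z-\operatorname{tr}\big((A_0^{-1}-A^{-1})B_0\big).\tag{3.4}$$
We have $0\preceq A_0^{-1}-A^{-1}\preceq A_0^{-1}A(Z)A_0^{-1}$. Also $-B_0/k\preceq\delta I-N_g$, and this last matrix is positive semidefinite. So (3.4) is at most $(\gamma+O(\delta))M/k$. By (3.2),
$$\liminf_k m_k(D)\ge\mathbb E[\ell\,\Gamma g]/\gamma.\tag{3.5}$$

(a) Let $\eta>0$ be so small that the support contains $\{\ell\le2\eta\}$. Consider the matrices $\mathbb E[h\,uu^\top]$, where $h\ge0$ is bounded and vanishes outside $\{\eta/2\le\ell\le\eta\}$. They form a convex cone whose closure contains every rank one projection. A convex set contains the interior of its closure, so this cone contains every positive definite matrix.

Choose $h$ with $\mathbb E[h\,uu^\top]=\mathbb E[uu^\top;\ell>\eta]$. Taking traces gives $\mathbb Eh\le1$. For $g=(\mathbf 1_{\{\ell>\eta\}}-h)/\ell$ we get $N_g=0$, $\gamma=1$ and $\mathbb E[\ell\,\Gamma g]\ge d-2\eta$. Now use (3.5), let $\eta\to0$, and recall that $m_k\le d$.

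(b) Here $\mathbb E[x]=\mathbb E[xx^\top]v=v$ and $\|v\|=1$. Let $U$ be the ball of radius $\eta$ around $v$, and take $g=-\mathbf 1_U/D(U)$. Then $N_g\preceq0$, and $N_g\to-vv^\top$ as $\eta\to0$. So we may take $\gamma\to1$, while $\mathbb E[\ell\,\Gamma g]\to d-1$. The matching upper bound follows from Theorem 4.1, since $\ell\ge(v^\top x)^2=1$. ∎

### 3.3 Rare large additions can help

**Proposition 3.5.** *For small $s>0$ there is a distribution on three points of $\mathbb R^2$ with $m^*(D)\ge1-Cs$ and $\limsup_km_k(D)\le Cs$.*

**Proof.** Let $p=(1-s-s^3,\,s,\,s^3)$ and $q=(\frac32s^2,\,\frac32s^2,\,1-3s^2)$. Put mass $p_i$ on $v_i$, where the $v_i$ span $\mathbb R^2$ and $\sum_i\sqrt{p_iq_i}\,v_i=0$. After normalizing to $\Sigma=I$, we have $\sqrt{p_ip_j}\,v_i^\top v_j=\mathbf 1_{\{i=j\}}-\sqrt{q_iq_j}$. The leverage scores are therefore $\ell_i=(1-q_i)/p_i$, that is,
$$\ell_1=1+O(s),\qquad\ell_2=1/s+O(s),\qquad\ell_3=3/s.$$
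No two $v_i$ are parallel, so $m^*(D)=2-\ell_1$.

If $X$ contains $n_i\ge1$ copies of each $v_i$, discrete volume sampling omits $v_i$ with probability proportional to $p_iq_i/n_i$. Under $\mathrm{VS}$ this probability is $q_i$. By Lemma 2.3, it suffices to make the vector of expected omission probabilities equal to $q$. Define $Q(a)_i=q_i(a_i-\langle q,a\rangle)$, and consider two kinds of rules.

- The *base rule* adds only those $v_i$ that are missing from the sample. The omission probability of $v_i$ is $1-\Phi_g(X)$ with $g=\mathbf 1_{\{v_i\}}$. For this $g$, $\mathbb E[\ell\,\Gamma g]=\sum_jq_iq_j(\ell_i-\ell_j)$. By (3.1), the omission vector is $q+Q(\ell)/k+o(1/k)$.
- For a vector $\nu\ge1$, *rule $\nu$* also adds $\lceil kp_i(\nu_i-1)\rceil$ copies of each $v_i$. Its omission vector tends to $q+Q(1/\nu)/\langle q,1/\nu\rangle$.

Take $\nu=(1,2,1/s)$ and $\nu'=(1,1,2)$. The vector $\ell+b/\nu+b'/\nu'$ is constant, and so is annihilated by $Q$, when
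$$b=2(\ell_2-\ell_1),\qquad b'=2\big(\ell_3-\ell_1-(1-s)b\big).$$
Both numbers are $2/s+O(1)$, hence positive.

Use rules $\nu$ and $\nu'$ with probabilities $a/k$ and $a'/k$, and the base rule otherwise. Matching $q$ is a linear system in $(a,a')$ on the plane of vectors with sum zero. The vectors $Q(1/\nu)$ and $Q(1/\nu')$ form a basis of that plane. So for large $k$ there is an exact solution, and it converges to the positive values
$$a=b\langle q,1/\nu\rangle=O(1),\qquad a'=b'\langle q,1/\nu'\rangle=O(1/s).$$
The cost tends to $a(s+s^2-s^3)+a's^3=O(s)$. ∎

## 4 A correction that attains the lower bound

In Theorem 4.1 and its proof, all implicit constants are absolute. Note that $\ell\le K$ implies $d\le K$.

**Theorem 4.1.** *Suppose that $\ell\le K$ almost surely, $k\ge2$, and $k\ge CK^{10}\log k$. Then there is a correction with*
$$\mathbb EM\le d-\mathbb E\Big[\min_{0\le i\le k}\ell(x_i)\Big]+O\Big(K^6\sqrt{\tfrac{\log k}k}\Big),\qquad \mathbb E\,L(X^\dagger\mathbf y)\le\Big(1+\frac{10K}k\Big)L(w^*),$$
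*where $x_0,\dots,x_k$ are i.i.d. from $D$. For fixed $D$ these corrections are moderate.*

The construction has two parts. A simple rule brings the basis density uniformly close to $1$. A second rule, used with small probability, makes it exactly $1$.

Throughout, set
$$n=k-d,\qquad\delta=12K\sqrt{\log k/k},\qquad\varepsilon=K^2\delta/k .$$
Taking $C$ large makes $K^4\delta$ as small as we wish, and $(dK/k)^2\le\varepsilon$.

Let $Y_n\sim D^n$ and $B=A(Y_n)$. The matrix Chernoff bound (Tropp, 2012) states that $\Pr(\|B/n-I\|>t)\le2de^{-nt^2/(3K)}$ for $t\le1$. With $t=\delta/2$, it shows that the event $\mathcal G'=\{\|B/k-I\|\le\delta\}$ satisfies
$$\Pr(\mathcal G'^c)\le2d\,k^{-6K}\le2^{-d}k^{-2}.\tag{4.1}$$

### 4.1 The Poisson rule

Let $\tau$ be the smallest leverage score in $X_0$. The *Poisson rule* adds a Poisson process $Z$ with intensity $(\ell(z)-\tau)_+D(dz)$. Its cost is
$$\mathbb E(\ell(x_0)-\tau)_+=d-\mathbb E\min_{0\le i\le k}\ell(x_i).$$

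**Lemma 4.2.** *On the event $\mathcal G=\{A_0\succeq\frac k2I\}$, the Poisson rule has a basis density $\beta_0$ with $\|\beta_0-1\|_\infty=O(\varepsilon)$.*

**Proof.** Fix $S=(s_1,\dots,s_d)$, and write $\ell_j=\ell(s_j)$. Classify the occurrences of $S$ in $X$ by the set $J$ of its points that come from $Z$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
$$\beta_0(S)=\sum_{J\subseteq[d]}k^{\underline{d-|J|}}\;\mathbb E\left[\frac{\prod_{j\in J}(\ell_j-\tau)_+}{\det\big(A(S)+A(Y_{n+|J|})+A(Z)\big)};\ \mathcal G\right].$$
Here $k^{\underline j}=k(k-1)\cdots(k-j+1)$, and $Y_m$ consists of the first $m$ terms of an i.i.d. sequence. In term $J$, the objects $\tau$, $Z$ and $\mathcal G$ refer to the sample made of $(s_j)_{j\notin J}$ and $Y_{n+|J|}$.

On $\mathcal G$ the determinant is at least $(k/2)^d$. So the part of the sum outside $\mathcal G'$ is at most $2^d(1+K/k)^d\Pr(\mathcal G'^c)=O(\varepsilon)$. On $\mathcal G'$, the event $\mathcal G$ holds and $\det B\ge k^d/2$. There the terms with $|J|\ge2$ add up to $O((dK/k)^2)=O(\varepsilon)$.

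For the remaining terms, put $W=\mathbf 1_{\mathcal G'}k^{\underline d}/\det B\le2$. For $Q\succeq0$ and $a=\operatorname{tr}(B^{-1}Q)$, the ratio $\det B/\det(B+Q)$ lies between $e^{-a}$ and $1/(1+a)$. Hence on $\mathcal G'$,
$$\frac{\det B}{\det(B+Q)}=1-\frac{\operatorname{tr}Q}k+O\Big(\delta\frac{\operatorname{tr}Q}k+\frac{(\operatorname{tr}Q)^2}{k^2}\Big).\tag{4.2}$$
Given the sample, $\operatorname{tr}A(Z)$ has mean $F(\tau)=\mathbb E_x[\ell(\ell-\tau)_+]\le dK$ and variance at most $dK^2$. Also $\operatorname{tr}A(S)\le dK$. Let $\sigma$ be the smallest leverage score in $Y_n$, and let $\tau_S=\min(\sigma,\ell_1,\dots,\ell_d)$.

For $J=\emptyset$ we have $\tau=\tau_S$. By (4.2), this term equals
$$\mathbb E\Big[W\Big(1-\frac{\sum_j\ell_j+F(\tau_S)}k\Big)\Big]+O(\varepsilon).$$
For $J=\{j\}$, the last point of $Y_{n+1}$ has leverage below $\sigma$ with probability at most $1/(n+1)$. Otherwise $(\ell_j-\tau)_+=\ell_j-\tau_S$. Since $k^{\underline{d-1}}=k^{\underline d}/(n+1)$, this term equals
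$$\tfrac1k\,\mathbb E[W(\ell_j-\tau_S)]+O(dK^2/k^2).$$
When we add these terms, the $\ell_j$ cancel:
$$\beta_0(S)=\mathbb E\Big[W\Big(1-\frac{d\tau_S+F(\tau_S)}k\Big)\Big]+O(\varepsilon).$$
Now $d\tau_S+F(\tau_S)=\mathbb E_x[\ell^2]+\mathbb E_x[\ell(\tau_S-\ell)_+]$. The last term lies between $0$ and $K^2\Pr_x(\ell<\sigma)$, so its mean is at most $K^2/(n+1)$.

Thus $\beta_0$ is within $O(\varepsilon)$ of a number that does not depend on $S$. That number is $1+O(\varepsilon)$, because $\int\beta_0\,d\mathrm{VS}=\Pr(\mathcal G)\in[1-k^{-2},1]$. ∎

### 4.2 Removing the remaining bias

**Proof of Theorem 4.1.** Choose $\eta=O(\varepsilon)$ with $\|\beta_0-1\|_\infty\le\eta/4$ and $k^{-2}\le\eta/4$. Toss an independent coin that shows heads with probability $\eta$. Let $\mathcal R$ be the event that it shows heads or that $\mathcal G$ fails. The correction is as follows.

- Outside $\mathcal R$, use the Poisson rule.
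- On $\mathcal R$, draw $S$ independently from $f\cdot\mathrm{VS}$, for a density $f$ chosen below. Add $R(S)=\lceil10kK\operatorname{tr}A(S)^{-1}\rceil$ copies of each of its points.

By Lemma 2.3, we need the basis density on $\mathcal R$ to equal
$$h=1-(1-\eta)\beta_0\in[\tfrac34\eta,\tfrac54\eta].$$
By (4.1), the probability of $\mathcal R$ lies in $[\eta,\frac54\eta]$, even conditionally on the values of up to $d$ specified sample points. Also $\operatorname{tr}A(S)^{-1}\ge d^2/\operatorname{tr}A(S)\ge d/K$, so $R(S)\ge10kd$.

*The basis density on $\mathcal R$.* A nonsingular $X_T$ consists of $j$ points of $X_0$ and one copy each of $d-j$ different points of $S$. The sets with $j=0$ contribute the density $\kappa f$, where
$$\kappa(S)=\mathbb E\Big[\frac{R(S)^d\det(S)^2}{\det(A_0+R(S)A(S))};\mathcal R\Big].$$
The fraction is at least $\exp(-\operatorname{tr}(A(S)^{-1}A_0)/R(S))$. Since $A_0\preceq kKI$, this is at least $e^{-1/10}$. So $\kappa\ge0.9\eta$.

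The sets with $j\ge1$ contribute a measure that depends linearly and monotonically on $f$. To bound it, use $\det A\ge R(S)^d\det(S)^2$. The factor $\det(S)^2$ cancels the same factor in the law of $S$. For each $j$ there are $\binom kj\binom djR(S)^{d-j}$ sets. So the integral of a symmetric $F\ge0$ against this measure is at most
$$\tfrac54\eta\,\|f\|_\infty\sum_{j\ge1}\binom kj\binom dj(10kd)^{-j}\int F\,d\mathrm{VS}\ \le\ \tfrac54\eta\,(e^{1/10}-1)\|f\|_\infty\int F\,d\mathrm{VS}.$$
Hence the measure has a density $Hf$, where $H$ is a positive linear operator of norm at most $\eta/7$ on the symmetric functions in $L^\infty(\mathrm{VS})$.

*The choice of $f$.* By these bounds, $f\mapsto(h-Hf)/\kappa$ is a contraction of $\{0\le f\le2\}$ into itself. Its fixed point satisfies $\kappa f+Hf=h$. Integrate this equation against $\mathrm{VS}$. The left side gives $\Pr(\mathcal R)\int f\,d\mathrm{VS}$, and the right side gives $1-(1-\eta)\Pr(\mathcal G)=\Pr(\mathcal R)$. So $f$ is a probability density, and the rule is a correction.

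*Cost.* By (2.1),
$$\mathbb E[M;\mathcal R]\le\tfrac54\eta\cdot2d\int R\,d\mathrm{VS}=O(\eta kKd^2)=O(K^5\delta).$$
Adding the cost of the Poisson rule gives the stated bound. For fixed $D$ we have $\mathbb E[M;\mathcal R]\to0$ and $\mathbb E[M^2;\mathcal R^c]\le d+d^2$. So the corrections are moderate.

*Loss.* Let $\xi=y-x^\top w^*$, so that $X^\dagger\mathbf y-w^*=A^{-1}\sum_{x\in X}\xi x$. The sum over $X_0$ has second moment at most $kKL(w^*)$. For the Poisson rule, given $\tau$, the sum over $Z$ has second moment
$$\mathbb E[(\ell-\tau)_+\ell\xi^2]+\|\mathbb E[(\ell-\tau)_+\xi x]\|^2\le2K^2L(w^*),$$
by Bessel's inequality. Outside $\mathcal R$ we have $\|A^{-1}\|\le2/k$, so this event contributes at most $8(kK+2K^2)L(w^*)/k^2\le9KL(w^*)/k$ to the excess loss. By Lemma 2.3, $\mathcal R$ contributes at most $\frac54\eta dL(w^*)\le KL(w^*)/k$. ∎

### 4.3 Distributions that split

**Proof of the upper bound in Theorem 3.1.** The $V_j$ are orthogonal, so both least squares and its target decompose over them. Points at the origin play no role. The law of $x$ conditioned on $V_j\setminus\{0\}$ has second moment $\Pi_j/p_j$, so its leverage scores are $p_j\ell$.

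Condition on the numbers $k_j$ of nonzero sample points in each $V_j$, and correct each part separately. Use Theorem 4.1 if $k_j$ is large enough, and the volume correction otherwise. Since $k_j\to\infty$ in probability, bounded convergence gives
$$\limsup_k\mathbb EM\le\sum_j(\dim V_j-p_j\lambda_j)=m^*(D).$$
If $M_j$ points are added in $V_j$, then $M\min(1,M/k)\le d^2\sum_jM_j\min(1,M_j/k)$. As $k_j\le k$, the combined corrections are moderate. ∎

## 5 Gaussian inputs

We now let $D=\mathcal N(0,I_d)$ and allow $d$ to grow with $k$. Here $\ell\sim\chi^2_d$ is independent of $u$. We use two standard facts. For $B\succ0$ and a unit vector $u$,
$$u^\top(B+s\,uu^\top)^{-1}u=\frac1{V+s},\qquad\text{where }V=\frac1{u^\top B^{-1}u}.\tag{5.1}$$
If $B=A(Y)$ with $Y\sim D^m$ independent of $u$ and $m\ge d$, then $V\sim\chi^2_{m-d+1}$.

**Theorem 5.1.** *Let $k\ge d+2$. Every correction with $Z$ independent of $X_0$ has cost at least $d\,(1-\frac{d+1}k)$.*

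**Proof.** By Lemma 2.2, the random measure $\sum_{x\in X}(u^\top A^{-1}u)\,\delta_{\ell(x)}$ has the $\chi^2_d$ law as its mean. Relative to that law, the points of $X_0$ contribute the density $k\,\mathbb E[q/(1+sq)]$ at $s$. Here $q=u_1^\top(A-x_1x_1^\top)^{-1}u_1$, which is independent of $\ell(x_1)$.

This density is at most $1$, and letting $s\to0$ gives $\mathbb Eq\le1/k$. By concavity in $q$, the density is at most $k/(k+s)$. So the added points must contribute at least $s/(k+s)$.

Given $Z$, an added point with $\ell=s$ contributes at most $1/(k-d-1+s)$ on average. This follows from (5.1), concavity, and $\mathbb E[A_0^{-1}]=I/(k-d-1)$. Therefore
$$\mathbb EM\ge\mathbb E\Big[\ell\,\frac{k-d-1+\ell}{k+\ell}\Big]\ge d\Big(1-\frac{d+1}k\Big).\qquad∎$$

Corrections that look at the sample can be much cheaper. Let $\Lambda(\theta)=-\theta-\log(1-\theta)$.

**Theorem 5.2.** *Let $r=k/d$, and let $\theta\in(0,1)$ solve $\Lambda(\theta)=\frac2d\log r$. Then $m_k(D)=(1+o(1))\,\theta d$ as $r\to\infty$, uniformly in $d\ge1$.*

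In the proof we fix $\alpha\in(0,1)$. All $o(1)$ terms tend to zero as $r\to\infty$, uniformly in $d$. We have $\Lambda(\theta)\ge\theta^2/2$, and $\Lambda(\theta)\le\theta^2$ for $\theta\le1/2$. So
$$\min(d/4,\,2\log r)\le\theta^2d\le4\log r.\tag{5.2}$$

**Lemma 5.3.** *For $\vartheta\in(0,1)$ and $t=(1-\vartheta)d$,*
$$\Pr(\ell\le t)\ge c\,e^{-d\Lambda(\vartheta)/2-\vartheta\sqrt d/2},\qquad\mathbb E(1-\ell/t)_+\le\frac{e^{-d\Lambda(\vartheta)/2}}{\vartheta d}.$$

**Proof.** Put $a=\vartheta/(2-2\vartheta)$. Then $at=\vartheta d/2$ and $\mathbb Ee^{a(t-\ell)}=e^{-d\Lambda(\vartheta)/2}$. The second claim follows from $(t-\ell)_+\le e^{a(t-\ell)}/(ea)$.

Tilting the law of $\ell$ by $e^{-a\ell}$ gives the law of $(1-\vartheta)\chi_d^2$. Under the tilted law, the event $0\le a(t-\ell)\le\vartheta\sqrt d/2$ has probability $\Pr(d-\sqrt d\le\chi^2_d\le d)$. This is at least $c$, by the central limit theorem. Undoing the tilt gives the first claim. ∎

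### 5.1 Proof of the lower bound

Let $t=(1-(1-\alpha)\theta)d\ge\alpha d$ and $p=\Pr(\ell\le t)$. By convexity, $\Lambda((1-\alpha)\theta)\le(1-\alpha)\Lambda(\theta)$. So Lemma 5.3 and (5.2) give $p\ge r^{-1+\alpha/2}$ for large $r$. Define
$$\psi=1-\mathbf 1_{\{\ell\le t\}}/p,\qquad g=\psi/\ell,\qquad B_0=\sum_{x\in X_0}\psi\,uu^\top,\qquad\Phi=\Phi_g.$$
By Lemma 2.2, $\mathbb E\Phi(X)=\mathbb E\psi=0$. We show that $\mathbb E\Phi(X_0)$ is negative, and that each added point raises $\Phi$ by at most about $1/k$. For $T=20d\log r$ and large $r$, we will use the bound
$$\mathbb E[\ell;\ell>T]=d\Pr(\chi^2_{d+2}>T)\le d\,2^{d/2+1}e^{-T/4}\le r^{-4d}.\tag{5.3}$$

**Part 1: The i.i.d. sample.** By (5.1), $\mathbb E\Phi(X_0)=k\,\mathbb E[\psi/(V+\ell)]$, where $V\sim\chi^2_{k-d}$ is independent of $\ell$. Since $\mathbb E\psi=0$ and $\psi\cdot(\ell-t)\ge(\ell-t)_+$,
$$-k\,\mathbb E\Phi(X_0)=k^2\,\mathbb E\frac{\psi\cdot(\ell-t)}{(V+\ell)(V+t)}\ge\mathbb E\frac{(\ell-t)_+}{1+\ell/k}\ge(1-o(1))(d-t)-o(1).\tag{5.4}$$
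The first inequality uses Jensen's inequality in $V$. The second restricts to $\ell\le T$ and uses (5.3).

**Part 2: A good event.** Put $\epsilon=r^{-\alpha/8}$. Let $\mathcal E$ be the event that $A_0\succeq(1-\epsilon)kI$ and $\|B_0\|\le\epsilon r$.

For a unit vector $v$, the variable $\zeta=d(u^\top v)^2$ is independent of $\psi$ and has $\mathbb E\zeta^j\le2^jj!$. Also $\mathbb E|\psi|^j\le p^{1-j}$ for $j\ge2$. Bernstein's inequality, applied to the centered variables $\psi\zeta$, gives
$$\Pr(|v^\top B_0v|>\epsilon r/2)\le2e^{-c\epsilon^2kp}\le2\exp(-cdr^{\alpha/4}).$$
The same bound holds for $\Pr(|v^\top A_0v-k|>\epsilon k/2)$. A union bound over a $\frac14$-net of the sphere, of size $9^d$, yields $\Pr(\mathcal E^c)\le\exp(-cdr^{\alpha/4})$ for large $r$.

We always have $\Phi(X)\le d/t\le1/\alpha$. Since $V+\ell\sim\chi^2_k$, the $L^2$ norm of $\Phi(X_0)$ is at most $2/p\le2r$. By the Cauchy–Schwarz inequality,
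$$k\,\mathbb E[\Phi(X)-\Phi(X_0);\mathcal E^c]\le o(1).\tag{5.5}$$

**Part 3: The added points.** On $\mathcal E$, the first term of (3.4) is at most $M/((1-\epsilon)k)$. The second is at most $\epsilon r\operatorname{tr}(A_0^{-1}-A^{-1})$. Moreover,
$$\operatorname{tr}(A_0^{-1}-A^{-1})\le\frac2k\operatorname{tr}(I-A_0A^{-1})=\frac2k\sum_{z\in Z}z^\top A^{-1}z\le\frac2k\Big(\frac{2MT}k+\Phi_{\mathbf 1\{\ell>T\}}(X)\Big).$$
By Lemma 2.2 and (5.3), the last term in the parentheses has mean at most $r^{-4d}$. Since $\epsilon rT/k=20\epsilon\log r=o(1)$, we obtain
$$k\,\mathbb E[\Phi(X)-\Phi(X_0);\mathcal E]\le(1+o(1))\,\mathbb EM+o(1).\tag{5.6}$$

Combine (5.4)–(5.6) with $\mathbb E\Phi(X)=0$. By (5.2), $\theta d\ge1/2$, so the additive errors can be absorbed. This gives $\mathbb EM\ge(1-o(1))(1-\alpha)\theta d$, and $\alpha$ was arbitrary. ∎

### 5.2 Proof of the upper bound

If $d\le\sqrt{\log r}$, then $\theta=1-o(1)$ and the volume correction suffices. Otherwise $\theta^2d\to\infty$ by (5.2), which we now assume.

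**The rule.** Let $t=(1-\theta)d$ and $\pi(s)=(1-s^2/t^2)_+$. Let $s'$ be a $\chi^2_d$ variable conditioned to be at least $d$, and let $c_0=\inf_d\Pr(\chi_d^2\ge d)>0$. For a function $\rho\ge0$ chosen below, add points in two steps.

1. For each sample point $x_i$, independently with probability $\pi(\ell(x_i))$, add a *companion* $\sqrt{s'}\,u_i$, using a fresh copy of $s'$.
2. Add an independent Poisson process with intensity $\rho(\ell(z))D(dz)$.

Points of low leverage receive too much weight. A single parallel companion lowers that weight about as much as $d$ points in random directions would. By Lemma 5.3, the expected number of companions is
$$n_c=k\,\mathbb E\pi(\ell)\le2/\theta=o(\theta d).$$

**The mean of the estimator.** Let $B$ and $B^+$ be the matrices $A(X)$ that this rule produces from $k-1$ and $k$ sample points, respectively. Define $V,V^+$ as in (5.1), and put
$$G(s)=\mathbb E\frac1{V+s},\qquad G^+(s)=\mathbb E\frac1{V^++s}.$$
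Both $V$ and $V^+$ stochastically dominate $\chi^2_{k-d}$. So for every $\rho$, the functions $G$ and $G^+$ are decreasing, bounded by $(1+o(1))/k$, and Lipschitz with constant $(1+o(1))/k^2$.

The law of $B$ is invariant under orthogonal conjugation. Hence $\mathbb E[(B+s\,uu^\top)^{-1}u]=G(s)u$, and likewise for $B^+$. Sum over sample points, companions and Poisson points, using the Mecke formula for the last. This gives
$$\mathbb E[X^\dagger\mathbf y]=\mathbb E[\omega(\ell(x))\,xy],\qquad\omega=\omega_0+\omega_1+\rho\,G^+,$$
where
$$\omega_0(s)=k\big((1-\pi(s))G(s)+\pi(s)\,\mathbb EG(s+s')\big),\qquad\omega_1(s)=\frac{k\,\mathbf 1_{\{s\ge d\}}}{\Pr(\ell\ge d)}\,\mathbb E[\pi(\ell)G(s+\ell)].$$
All terms are absolutely integrable if $\rho$ grows at most polynomially, because $\mathbb E\|B^{-1}\|<\infty$. Least squares reproduces linear responses, so a constant $\omega$ must equal $1$. It therefore suffices to make $\omega$ constant.

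Let $\kappa=2n_c/c_0$, so that $0\le\omega_1\le\kappa/k$. We seek a fixed point of
$$(\mathcal F\rho)(s)=\frac{kG(t)+\kappa/k-\omega_0(s)-\omega_1(s)}{G^+(s)},$$
where the right side depends on $\rho$ through $G$ and $G^+$.

**Nonnegativity.** We claim that $\omega_0(s)\le kG(t)$, so that $\mathcal F\rho\ge0$. For $s\ge t$ this holds by monotonicity. For $s<t$, since $s'\ge t$,
$$\frac{\pi(s)\,s'}{V+s+s'}\ge\frac{(t-s)(t+s)}{t(V+s+t)}\ge\frac{t-s}{V+t}.$$
This rearranges to $\frac{1-\pi(s)}{V+s}+\frac{\pi(s)}{V+s+s'}\le\frac1{V+t}$, and taking expectations proves the claim.

**An invariant set.** Put
$$\varphi(s)=(s-t)_++\pi(s)d/c_0+\kappa,\qquad\bar\rho(s)=(1+\alpha)(1+s/k)\,\varphi(s).$$
The Lipschitz bound and $\mathbb Es'\le d/c_0$ show that the numerator of $\mathcal F\rho$ is at most $(1+o(1))\varphi(s)/k$.

Suppose that $0\le\rho\le\bar\rho$. We have $V^+\le u^\top B^+u$ and $\varphi(s)\le s+Cd$. Hence
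$$\mathbb EV^+\le\tfrac1d\,\mathbb E\operatorname{tr}B^+\le k+n_c/c_0+\tfrac1d\,\mathbb E[\ell\bar\rho(\ell)]=k+O(d).$$
By Jensen's inequality, $1/G^+(s)\le(1+o(1))(k+s)$. So for large $r$, $\mathcal F$ maps the closed convex set $\{0\le\rho\le\bar\rho\}\subset L^1(\chi^2_d)$ into itself.

**The fixed point.** If $\rho_n\to\rho$ in $L^1$, the Poisson processes can be coupled to agree with probability tending to $1$. Then $G$ and $G^+$ converge pointwise, and $\mathcal F\rho_n\to\mathcal F\rho$ by dominated convergence. So $\mathcal F$ is continuous.

By the Arzelà–Ascoli theorem, any sequence $\rho_n$ has a subsequence along which $G$ and $G^+$ converge pointwise. The lower bound on $G^+$ is uniform, so $\mathcal F\rho_n$ converges in $L^1$ along that subsequence. Thus the image of $\mathcal F$ is relatively compact. Schauder's theorem gives a fixed point $\rho$, and with it a correction.

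**Cost.** By the Cauchy–Schwarz inequality,
$$\mathbb E[(1+\ell/k)(\ell-t)_+]\le(1+o(1))\sqrt{\theta^2d^2+2d}=(1+o(1))\theta d .$$
The other two terms of $\varphi$ contribute $O(n_c)$ to $\mathbb E\bar\rho(\ell)$. So the cost is at most $n_c+\mathbb E\bar\rho(\ell)\le(1+\alpha+o(1))\theta d$. As $\alpha$ was arbitrary, Theorem 5.2 follows. ∎

## 6 Conclusions

As the sample grows, the $d$ points of the volume correction are optimal for Gaussian inputs and for every bounded distribution whose support surrounds the origin. For other bounded distributions, moderate corrections save exactly $\sum_jp_j\lambda_j$ points. At subexponential sample sizes the saving can be almost all of $d$, provided that the correction looks at the sample.

Three questions remain open. First, we have no general formula for the limit of $m_k(D)$, which by Proposition 3.5 can be smaller than $m^*(D)$. Second, we did not optimize the powers of $K$ in Theorem 4.1, and the true cost for constant leverage scores at $k\approx d\log d$ would be useful to know. Third, our lower bounds do not cover rules that see the responses before choosing which points to add.
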